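\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pm}{\Psi_{\min}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf The Price of a Small Stability Margin for the Lasso in Sparse System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a single stationary trajectory must be for the Lasso to recover the sparsity pattern of a stable linear system. Consider systems with $n$ states and $n$ inputs, stability margin $1/\tau$, and at most $k$ nonzero coefficients per equation, each of magnitude at least $\Pm$. For sub-Gaussian noise and fixed incoherence, conditioning and overshoot constants, we show that the worst-case length is of order
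\[
\frac{\tau\log n}{\Pm^2}+\frac{\tau k}{\Pm}+\tau^2k\log n+(\tau k)^{3/2},
\]
up to a factor $\sqrt{\log\tau}$ in the last term. The guarantee of Fattahi, Matni and Sojoudi was $\tau^4k^2\log n/\Pm^2$. Our lower bound holds when $k$ exceeds a universal constant, $n\ge4k$, and $\Pm$ is at most a small multiple of $k^{-1/2}$. It is specific to the Lasso, but allows the penalty to be tuned by an oracle. The first two terms are attained with unit disturbance variance, and the last two with variance of order $1/\tau$. Thus the estimator does deteriorate near the stability boundary, and the exact exponent of $\tau$ is two.
\end{abstract}

\section{Introduction}

Controllers for power networks and other large interconnected plants are designed from models in which each subsystem is coupled to only a few others. Such plants can rarely be reset, so the cost of learning a model is the length of one trajectory. Fattahi, Matni and Sojoudi~\cite{FMS} showed that, under a mutual incoherence condition, the Lasso finds the exact coupling structure from a trajectory whose length is of order
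\begin{equation}\label{old}
\frac{\tau^4k^2\log(n+m)}{\Pm^2},\qquad \tau=\frac1{1-\rho}.
\end{equation}
Here $n$ and $m$ are the state and input dimensions, $k$ bounds the number of nonzero coefficients in each equation, $\Pm$ bounds their magnitudes from below, and $\rho$ is the decay rate of the closed loop.

They observed that the growth in $\tau$ conflicts with the behavior of least squares, which can benefit from slow modes~\cite{SMTJR}, and asked whether it comes from their method of analysis or from the problem. They also noted that the power of $k$ is larger than for independent trajectories. We determine how far~\eqref{old} can be improved in all four parameters at once.

\textbf{Main contributions:} We fix the incoherence, conditioning, overshoot and sub-Gaussian constants, and prove that the worst-case learning time of the Lasso is the sum of the four terms in the abstract, up to a factor $\sqrt{\log\tau}$ in one of them. The lower bound requires large $k$, $m=n\ge4k$ and $\Pm\le c_0/\sqrt k$, and it holds for all penalties simultaneously. Two consequences stand out. As $\rho\to1$, the learning time grows exactly as $\tau^2$. For fixed $\rho$ and $\Pm=c_0/\sqrt k$, it is of order $k^{3/2}+k\log n$, whereas~\eqref{old} gives $k^3\log n$ and independent Gaussian samples need $k\log n$. We also show that a factor $\tau$ can be lost when the stationary covariance is the identity, and that the penalty prescribed in~\cite{FMS} can need $k^2/\log n$ steps. These lower bounds concern particular estimators and are not information-theoretic.

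\textbf{Paper organization:} Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} states the results and relates them to earlier work. Section~\ref{sec:hard} constructs the hard systems, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\noindent\textbf{Notation:} We write $\op{M}$, $\op{M}_\infty$ and $\|M\|_F$ for the spectral, induced infinity and Frobenius norms, and $\|M\|_1$, $\|M\|_\infty$ for the entrywise norms. Index sets used as subscripts select submatrices. The all-ones vector is $\one$, and $\one_{\mathcal F}$ is the indicator of a set $\mathcal F$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters $\eta,C,\gamma,C_{\min},D_{\max}$ defined below. In the lower bounds these constants are universal.

\section{Problem Statement}\label{sec:problem}

Consider the closed-loop system
\[
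x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=K_0x(t)+v(t),
\]
with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, disturbance $w(t)$ and injected input noise $v(t)$. The gain $K_0$ is stabilizing, and the system has been running since $t=-\infty$. Let $z(t)=(x(t),u(t))$, $M^*=\E\{z(t)z(t)^\top\}$ and $\Psi^*=[A\ \ B]^\top$. The estimator of~\cite{FMS} is
\begin{equation}\label{lasso}
\hat\Psi\in\arg\min_\Psi\ \frac1{2T}\sum_{t=0}^{T-1}\|x(t+1)-\Psi^\top z(t)\|_2^2+\lambda\|\Psi\|_1 .
\end{equation}
This problem separates over the columns of $\Psi$. To make the lower bounds independent of any tuning rule, we say that the Lasso \emph{succeeds} if, for each column, some minimizer has the correct support at some $\lambda>0$. The value of $\lambda$ may depend on the column, the data and the true system.

\vspace{2mm}
{\it How large must $T$ be before success can be guaranteed?}

\section{Main Results}\label{sec:main}

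\begin{assumption}\label{as}
The entries of $w(t)/\sigma_w$ and $v(t)/\sigma_v$, where $0<\sigma_w,\sigma_v\le1$, are independent across coordinates and times. Each such entry $\xi$ has mean zero and variance one, and $\E\exp(\xi^2/\eta^2)\le2$. With $\bar A=A+BK_0$, the matrices $\bar A^t$, $\bar A^tB$, $K_0\bar A^t$ and $K_0\bar A^tB$ have spectral norm at most $C\rho^t$ for all $t\ge0$, where $1/2\le\rho<1$. The support $S$ of each column of $\Psi^*$ has at most $k$ elements and satisfies
\begin{itemize}
\item[A1] $\op{M^*_{S^cS}(M^*_{SS})^{-1}}_\infty\le1-\gamma$, where $0<\gamma<1$;
\item[A2] $\lambda_{\min}(M^*_{SS})\ge C_{\min}>0$;
\item[A3] $\op{(M^*_{SS})^{-1}}_\infty\le D_{\max}$, where $D_{\max}\ge1$;
\item[A4] every nonzero entry of the column has magnitude at least $\Pm$.
\end{itemize}
\end{assumption}

This is the setting of~\cite{FMS} with two differences. We bound the sub-Gaussian norm of the noise relative to its standard deviation, which is a stronger requirement. We also read the maximum printed in their condition A4 as a minimum, as support recovery requires.

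\begin{theorem}\label{thm:up}
Let Assumption~\ref{as} hold, let $0<\delta\le1/2$, and set $L=\log((n+m)/\delta)$. There are $c_1,c_2$, depending only on $\eta,C,\gamma,C_{\min},D_{\max}$, with the following property. If
\begin{equation}\label{Tup}
T\ge c_1\left(\tau^2kL+(\tau k)^{3/2}\sqrt{\log\tau}\right),
\end{equation}
then with probability at least $1-\delta$, for every $\lambda$ such that
\begin{equation}\label{lam}
c_2\left(\sqrt{\frac{\tau L}T}+\frac{\tau k}T\right)\le\lambda\le\frac{\Pm}{2D_{\max}},
\end{equation}
the solution of~\eqref{lasso} is unique, has the same support and signs as $\Psi^*$, and satisfies $\|\hat\Psi-\Psi^*\|_\infty\le2D_{\max}\lambda$.
\end{theorem}

\begin{definition}
Let $\mathcal S=\mathcal S(n,k,\rho,\Pm)$ be the class of systems that satisfy Assumption~\ref{as} with $m=n$, $\eta=C=D_{\max}=2$, $C_{\min}=1$ and $\gamma=0.9$. The \textbf{learning time} $T^*$ is the least $T_0$ such that the Lasso succeeds with probability at least $3/4$ for every system in $\mathcal S$ and every $T\ge T_0$.
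\end{definition}

\begin{theorem}\label{thm:low}
There are universal constants $c_0>0$ and $k_0$ such that, whenever
\begin{equation}\label{range}
k\ge k_0,\qquad n\ge4k,\qquad 1/2\le\rho<1,\qquad 0<\Pm\le c_0/\sqrt k,
\end{equation}
we have $\cT\lesssim T^*\lesssim\cT+(\tau k)^{3/2}\sqrt{\log\tau}$, where
\[
\cT=\underbrace{\frac{\tau\log n}{\Pm^2}}_{\cT_1}+\underbrace{\frac{\tau k}{\Pm}}_{\cT_2}+\underbrace{\tau^2k\log n}_{\cT_3}+\underbrace{(\tau k)^{3/2}}_{\cT_4}.
\]
The lower bound uses only systems with Gaussian noise and $K_0=0$.
\end{theorem}

\begin{remark}
The condition on $\Pm$ costs only a constant factor. If a column has $k$ nonzero entries, then $\sqrt k\,\Pm\le\op{[A\ \ B]}\le3C^2$. Hence $C$ and $\Pm$ cannot both stay fixed as the sparsity level grows, and for fixed $C$ the bound~\eqref{old} is at least of order $k^3\log n$.
\end{remark}

The two bounds in Theorem~\ref{thm:low} agree up to constants if $\tau$ is bounded, if $k\log\tau\le\tau\log^2n$, or if $\Pm\le(\tau k\log\tau)^{-1/2}$. In particular, $T^*\asymp\tau^2k\log n$ as $\rho\to1$ with the other parameters fixed. The terms $\cT_1$ and $\cT_2$ are attained with $\sigma_w=1$. The system that attains $\cT_3$ and $\cT_4$ has $\sigma_w^2\asymp1-\rho$, which is allowed both here and in~\cite{FMS}.

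The next result explains the term $\cT_2$, which is absent for independent samples.

\begin{proposition}\label{prop:fb}
There are universal constants $0<c<c'$ with the following property. Under~\eqref{range}, the class $\mathcal S$ contains a system with $B=0$, standard Gaussian noise and a state $y$ such that, if $c'\tau\log k/\Pm^2\le T\le c\tau k^2$, then with probability at least $0.99$:
\begin{itemize}
\item[1.] Every $\lambda$ at which the Lasso recovers the support for $y$ satisfies $c\tau k/T\le\lambda\le2\Pm$.
\item[2.] If also $T\le c\sqrt\tau\,k/\Pm$, then some incorrect support of the correct size has a smaller least-squares residual for $y$ than the true support.
\end{itemize}
\end{proposition}

Take $\rho=1/2$ and $\Pm=c_0/\sqrt k$. By part~1, the penalty $\lambda\asymp\sqrt{\log n/T}$ of~\cite{FMS} fails throughout the range $k\log k\ll T\ll k^2/\log n$. The larger penalty in~\eqref{lam} succeeds after order $k^{3/2}+k\log n$ steps. By part~2, even exhaustive subset search fails for $k\log k\ll T\ll k^{3/2}$.

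Slow modes usually have large variance, so one may suspect that the dependence on $\tau$ only reflects badly scaled regressors. A factor $\tau$ remains even under perfect scaling.

\begin{proposition}\label{prop:iso}
There are universal constants $0<c<c'$ such that, under~\eqref{range}, the class $\mathcal S$ contains a system with $M^*=I$ on which the Lasso succeeds with probability at most $0.6$ whenever $c'\tau k\log k\le T\le c\tau k\log n$.
\end{proposition}

This range is nonempty once $n$ exceeds a fixed power of $k$. The system again has $\sigma_w^2\asymp1-\rho$.

\subsection{Comparison to prior art}

The closest guarantees are~\eqref{old} and Theorem~3.1 of Bento, Ibrahimi and Montanari~\cite{BIM}. The latter treats autonomous Gaussian systems with $\op A\le\rho$, and requires a length of order $(\tau^3k^3+\tau k^2/\Pm^2)\log n$. Theorem~\ref{thm:up} improves on both. In the range~\eqref{old}, it also reduces the $\ell_\infty$ error bound of~\cite{FMS} by a factor $\sqrt\tau$. Other work on the Lasso with dependent data gives error bounds and sufficient conditions for selection~\cite{BM,KC,HT}. We know of no matching lower bound in that literature. For independent Gaussian samples with a well-conditioned, incoherent covariance, Wainwright~\cite{W} showed that order $(k+\Pm^{-2})\log n$ samples suffice. Our upper bound uses his primal-dual witness method. As in~\cite{FMS,BM}, concentration comes from the Hanson--Wright inequality.

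The lower bounds draw on three known effects. First, feedback from the disturbance to future regressors biases least squares when there are many autocorrelated controls. This was shown by Mikusheva and S{\o}lvsten~\cite{MS}, and is related to the panel bias of Nickell~\cite{N}. Lemma~\ref{lem:bias} below is a nonasymptotic calculation of the same kind. Second, the shrinkage of the Lasso acts as additional noise~\cite{W,SBC}. Third, serial dependence inflates spurious sample correlations, as discussed for penalized regression in~\cite{TCG}. Our contribution is to realize these effects and their combinations in systems that satisfy A1--A4 in every equation, and to prove that together they account for the learning time.

\section{Hard Instances}\label{sec:hard}

Set $a=\rho^2$, $\epsilon=\sqrt{1-a^2}$ and $N=\lfloor k/2\rfloor$. All four systems have Gaussian noise, $K_0=0$ and $\sigma_v=1$. A superscript $+$ denotes the next time step. Every state also receives its own disturbance of variance $\sigma_w^2$, which we omit from the equations. The Lasso will fail on the equation of the state $y$, whose disturbance is $w_y$.

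\vspace{2mm}\noindent\textbf{System 1} (for $\cT_1$). Let $\sigma_w=1$ and
\[
x_1^+=0,\qquad y^+=\Pm x_1,\qquad d_i^+=ad_i\quad(1\le i\le n-2).
\]
We call the $d_i$ \emph{decoys}. They are unrelated to $y$, but have large sample covariances with $w_y$.

\vspace{2mm}
The other systems contain $N$ \emph{leaves} $x_1,\dots,x_N\in\mathbb R^2$, each a pair of states. For an orthonormal basis $e_+,e_-$ of $\mathbb R^2$, we write $x_\ell=\omega_\ell e_++\phi_\ell e_-$ and
\[
\bar\omega=N^{-1/2}\sum_{\ell=1}^N\omega_\ell,\qquad\bar\phi=N^{-1/2}\sum_{\ell=1}^N\phi_\ell .
\]
The modes $\omega_\ell$ are white, and the modes $\phi_\ell$ are slow. The state $y$ depends on all $2N$ leaf coordinates, but only through $\bar\omega$. This keeps $y$ uncorrelated with the leaves at equal times.

\vspace{2mm}\noindent\textbf{System 2} (for $\cT_2$). Let $\sigma_w=1$ and $e_\pm=(1,\pm1)/\sqrt2$. With one further scalar state $\phi_0$, set
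\[
\omega_\ell^+=0,\qquad\phi_\ell^+=a\phi_\ell,\qquad y^+=\Pm\sqrt{2N}\,\bar\omega,\qquad\phi_0^+=a\phi_0+y/4 .
\]
The remaining states are pure noise. The state $\phi_0$ stores past values of $w_y$. Regressing on the slow leaves mixes different times, and creates a partial sample covariance of order $\tau k/T$ between $\phi_0$ and $w_y$.

\vspace{2mm}\noindent\textbf{System 3} (for $\cT_3$ and $\cT_4$). Let $\sigma_w=\epsilon$, $e_+=(3,4)/5$, $e_-=(4,-3)/5$ and $V=1+\epsilon^{-2}$. Add a \emph{hub} $x_0=\omega_0e_++\phi_0e_-\in\mathbb R^2$, and let the remaining $n-2N-3$ states be decoys. We use scalar inputs $v_0,\dots,v_N$, one input $v_i'$ for each decoy, and a pair of inputs written as $v_+e_++v_-e_-$. For $1\le\ell\le N$, set
\begin{align*}
\omega_0^+&=av_0, & \omega_\ell^+&=av_\ell+\frac{\omega_0+v_+}{10\sqrt N}, & y^+&=\bar\omega/10,\\
\phi_0^+&=a\phi_0+v_-, & \phi_\ell^+&=a\phi_\ell+\frac{\epsilon}{40\sqrt N}\Big(\frac{\phi_0}V-av_-\Big), & d_i^+&=ad_i+v_i' .
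\end{align*}
The coefficients of $y$ are orthogonal to the slow modes, but their signs are not. Shrinkage therefore leaves a multiple of $\bar\phi$ in the residual. The coupling from $\phi_0$ to $\bar\phi$ is modeled on a Laguerre filter~\cite{Wa}: the two are uncorrelated at equal times and strongly correlated at lags of order $\tau$. Condition A1 sees only equal times. The couplings from $\omega_0$ and $v_+$ serve only to make the corresponding entries of $A$ and $B$ large enough for A4.

\vspace{2mm}\noindent\textbf{System 4} (for Proposition~\ref{prop:iso}). Take $\sigma_w$ and $e_\pm$ as in System~3, with no hub and $n-2N-1$ decoys:
\[
\omega_\ell^+=av_\ell,\qquad\phi_\ell^+=a\phi_\ell,\qquad y^+=a\bar\omega,\qquad d_i^+=ad_i .
\]

\section{Conclusions}\label{sec:concl}

In the range~\eqref{range}, we have determined the worst-case learning time of the Lasso up to a factor $\sqrt{\log\tau}$ in one of its four terms. The dependence on the stability margin found in~\cite{FMS} can be reduced from $\tau^4$ to $\tau^2$, and no choice of penalty reduces it further. We have not settled whether the logarithmic factor is needed, or whether $\cT_3$ and $\cT_4$ are attained when the disturbance variance is bounded away from zero.

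\appendix
\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

Let $\xi(t)=(w(t)/\sigma_w,v(t)/\sigma_v)$. A \emph{filter} is a scalar process $f(t)=\sum_{h\ge0}f_h^\top\xi(t-h)$ with deterministic, summable coefficients. We use the two norms
\[
\sigma(f)=\Big(\sum_h\|f_h\|_2^2\Big)^{1/2},\qquad\mu(f)=\sum_h\|f_h\|_2 .
\]
The first is the standard deviation of $f(t)$. We identify $f$ with the vector $(f(0),\dots,f(T-1))$ and write $\ip fg=f^\top g/T$, applied entrywise to vectors of filters. By Assumption~\ref{as}, the coefficient of $\xi(t-h)$ in $z(t)$ has spectral norm at most $4C\rho^h$. Hence, for every vector $b$,
\begin{equation}\label{norms}
\sigma(b^\top z)\lesssim\sqrt\tau\,\|b\|_2,\qquad\mu(b^\top z)\lesssim\tau\|b\|_2 .
\end{equation}

Fix a column $\theta^*=\Psi^*_{:j}$, with support $S$ and sign vector $s=\operatorname{sign}(\theta^*_S)$. Its response is $Y(t)=x_j(t+1)=z(t)^\top\theta^*+w_j(t)$. Define
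\[
R=(M^*_{SS})^{1/2},\qquad\tilde z=R^{-1}z_S,\qquad\Sigma=\ip{\tilde z}{\tilde z^\top},\qquad\kappa=\max_{\|b\|_2=1}\mu(b^\top\tilde z)^2 .
\]
For filters $f$ and $g$, let
\[
\Delta(f)=\ip{\tilde z}f-\E\ip{\tilde z}f,\qquad
\Lambda(f,g)=\ip fg-\E\ip fg-\Delta(f)^\top\Sigma^{-1}\Delta(g).
\]
Finally, with $\beta_i=(M^*_{SS})^{-1}M^*_{Si}$, put
\[
q=s^\top(M^*_{SS})^{-1}z_S,\qquad
r_i=\begin{cases}[(M^*_{SS})^{-1}z_S]_i,&i\in S,\\ z_i-\beta_i^\top z_S,&i\notin S.\end{cases}
\]
If $S$ is empty, all terms involving $z_S$ are zero. The next two lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:conc}
For $\nu\ge1$, each of the following bounds holds with probability at least $1-2e^{-\nu}$. In (b) and (c), assume that $T\ge\kappa(k+\nu)$.
\begin{itemize}
\item[(a)] $|\ip fg-\E\ip fg|\lesssim\mu(f)\big(\sigma(g)\sqrt{\nu/T}+\mu(g)\nu/T\big)$.
\item[(b)] $\|\Delta(f)\|_2\lesssim\mu(f)\sqrt{(k+\nu)/T}$.
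\item[(c)] $\op{\Sigma-I}\lesssim\sqrt{\kappa(k+\nu)/T}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:kkt}
Suppose that $\Sigma$ is invertible. Let $\bar\theta$ be the vector supported on $S$ that solves $\ip{z_S}{Y-z^\top\bar\theta}=\lambda s$. Then
\begin{align*}
\bar\theta_i-\theta_i^*&=-\lambda[(M^*_{SS})^{-1}s]_i+\Lambda(r_i,w_j)+\lambda\Lambda(r_i,q)&&(i\in S),\\
\ip{z_i}{Y-z^\top\bar\theta}&=\lambda\beta_i^\top s+\Lambda(r_i,w_j)+\lambda\Lambda(r_i,q)&&(i\notin S).
\end{align*}
\end{lemma}

\noindent{\it Proof of Theorem~\ref{thm:up}:} We first bound $\kappa$. For a unit vector $b$, the filter $f=b^\top\tilde z$ has $\sigma(f)=1$, and $\|f_h\|_2\lesssim\rho^h$ by A2. Let $h_0=\lceil\tau\log\tau\rceil$. Applying Cauchy--Schwarz to the first $h_0$ coefficients gives $\mu(f)\lesssim\sqrt{h_0}+\tau\rho^{h_0}\le\sqrt{h_0}+1$. Thus $\kappa\lesssim\tau\log\tau$.

By A1, A2 and~\eqref{norms},
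\[
\sigma(r_i)\lesssim\sqrt\tau,\quad\mu(r_i)\lesssim\tau,\quad\sigma(q)\lesssim\sqrt k,\quad\mu(q)\lesssim\sqrt{\kappa k},\quad\mu(w_j)\le1 .
\]
Take $\nu=\log(12(n+m)^2/\delta)\asymp L$. For all $i$ and $j$, apply Lemma~\ref{lem:conc}(a) to the pairs $(f,g)=(w_j,r_i)$ and $(r_i,q)$, apply (b) to $r_i$, $w_j$ and $q$, and apply (c). There are at most $6(n+m)^2$ events, so they all hold with probability at least $1-\delta$. For large $c_1$, condition~\eqref{Tup} makes $\kappa(k+\nu)/T$ small, and so $\op{\Sigma^{-1}}\le2$. It follows that
\[
|\Lambda(r_i,w_j)|\lesssim\sqrt{\frac{\tau L}T}+\frac{\tau(k+L)}T,\qquad
|\Lambda(r_i,q)|\lesssim\tau\sqrt{\frac{kL}T}+\frac{\tau\sqrt{\kappa k}\,(k+L)}T .
\]
We have $\tau L/T\le1$ and $\tau\sqrt{\kappa k}\,L\lesssim\tau^2kL$. For large $c_1$ and $c_2$, conditions~\eqref{Tup} and~\eqref{lam} therefore give $|\Lambda(r_i,w_j)|\le\gamma\lambda/4$ and $|\Lambda(r_i,q)|\le\gamma/4$.

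By Lemma~\ref{lem:kkt} and A3, $\|\bar\theta-\theta^*\|_\infty\le\frac32D_{\max}\lambda<\Pm$, so $\bar\theta_S$ has signs $s$. By the same lemma and A1, $|\ip{z_i}{Y-z^\top\bar\theta}|\le(1-\gamma/2)\lambda$ for $i\notin S$. Thus $\bar\theta$ satisfies the optimality conditions of the Lasso. All minimizers have the same residual, so strict inequality off $S$ forces them to vanish there. Invertibility of $\Sigma$ then gives uniqueness.\qed

\section{Proofs of the Lower Bounds}

We use the notation of Appendix~\ref{app:up} for the column of $y$, and take $c_0\le0.02$. A statement holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any prescribed absolute constant by adjusting $k_0$ and the other constants. Each argument uses a bounded number of such statements, and we arrange that they hold together with probability at least $0.99$.

Note that $a\ge1/4$, $1-a\ge1/\tau$ and $1/\tau\le\epsilon^2\le4/\tau$. Let $\Gamma$ be the $T\times T$ matrix with entries $a^{|t-t'|}$. It is the covariance of a unit-variance AR(1) process with pole $a$, and it satisfies $\op\Gamma\le2\tau$ and $\|\Gamma\|_F^2\le2\tau T$. For filters $f,g$ and $H\in\{I,\Gamma\}$,
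\begin{equation}\label{gauss}
\E f^\top Hf\le\mu(f)^2T,\qquad\Var(f^\top\Gamma g)\le4\mu(f)^2\mu(g)^2\tau T .
\end{equation}
Indeed, $f=F\xi$ with $\op F\le\mu(f)$, as shown in the proof of Lemma~\ref{lem:conc}. Moreover, $\operatorname{tr}H=T$, and $\Var(\xi^\top Q\xi)\le2\|Q\|_F^2$ for a standard Gaussian vector $\xi$.

Systems 1, 3 and 4 have at least $n/2$ decoys. If a random vector $g$ is independent of them, then the variables $\ip{d_i}g$ are conditionally i.i.d.\ centered Gaussians. So, w.h.p.,
\begin{equation}\label{max}
\max_i|\ip{d_i}g|\gtrsim T^{-1}\sigma(d_1)\sqrt{g^\top\Gamma g\,\log n}.
\end{equation}

In Systems 2--4, let $O$ be an orthogonal matrix with first row $\one^\top/\sqrt N$. We call the last $N-1$ entries of $O(\omega_1,\dots,\omega_N)^\top$ and of $O(\phi_1,\dots,\phi_N)^\top$ the \emph{contrasts}. Terms common to all leaves cancel from them. Since the noise is Gaussian, the first group consists of i.i.d.\ white processes, and the second of i.i.d.\ AR(1) processes with pole $a$. The contrasts are mutually independent, and are independent of $\bar\omega$, $\bar\phi$, $w_y$ and the states outside $S$. The following lemmas are proved in Appendix~\ref{app:aux}.

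\begin{lemma}\label{lem:sys}
Systems 1--4 belong to $\mathcal S$, and System 4 has $M^*=I$. In Systems 2--4, we have $s=\one$, $M^*_{S^cS}=0$, $M^*_{SS}\succeq I$ and $\kappa\lesssim\tau$. The following also hold when $T\ge4\tau$.
\begin{itemize}
\item[(a)] In System 2, $(M^*_{SS})^{-1}=I\otimes(e_+e_+^\top+\epsilon^2e_-e_-^\top)$, $\mu(q)\le\sqrt k$ and $\E\phi_0^\top\Gamma w_y\gtrsim\tau T$.
\item[(b)] In Systems 3 and 4, $M^*_{SS}\preceq1.02I$, $\op{(M^*_{SS})^{-1}}_\infty\le1.03$, $\mu(q)\lesssim\sqrt{\tau k}$ and $\E q^\top\Gamma q\gtrsim\tau kT$.
\item[(c)] In System 3, $\E\phi_0^\top\Gamma q\gtrsim\tau^{3/2}\sqrt k\,T$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:sign}
Let $\psi=\Pm$ in System 2, and $\psi=0.02/\sqrt k$ in Systems 3 and 4. Suppose that $T$ exceeds a large constant times $\tau\log k/\psi^2$. Then, w.h.p., every $\lambda>0$ at which a minimizer has support $S$ satisfies
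\begin{equation}\label{nec}
|\Lambda(z_i,w_y)+\lambda\Lambda(z_i,q)|\le\lambda\qquad\text{for all }i\notin S .
\end{equation}
In System 2, every such $\lambda$ also satisfies $\lambda\le2\psi$.
\end{lemma}

\begin{lemma}\label{lem:bias}
In System 2 or 3, let $g\in\{w_y,q\}$, and let $T$ exceed a large constant times $\tau k$. Then, w.h.p.,
\[
\Big|\Lambda(\phi_0,g)+\frac{N-1}{T^2}\,\E\phi_0^\top\Gamma g\Big|\lesssim\mu(g)\frac{\tau k}T\,\chi,
\qquad\text{where }\chi=\sqrt{\frac{\tau k}T}+\sqrt{\frac T{\tau k^2}} .
\]
\end{lemma}

\noindent{\it Proof of Proposition~\ref{prop:fb}:} Use System 2. In the stated range of $T$, we can make $\chi$ arbitrarily small by taking $c$ small and $c'$ large. By~\eqref{norms}, \eqref{gauss} and Cauchy--Schwarz, $|\E\phi_0^\top\Gamma q|\lesssim\tau\sqrt k\,T$. Lemmas~\ref{lem:sys}(a) and~\ref{lem:bias} then give, w.h.p.,
\[
|\Lambda(\phi_0,w_y)|\gtrsim\frac{\tau k}T,\qquad|\Lambda(\phi_0,q)|\lesssim\sqrt k\,\frac{\tau k}T ,
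\]
with constants that do not depend on $c_0$. By Lemma~\ref{lem:sign}, a successful $\lambda$ satisfies $\lambda\le2\Pm\le2c_0/\sqrt k$. For small $c_0$, we thus have $\lambda|\Lambda(\phi_0,q)|\le\frac12|\Lambda(\phi_0,w_y)|$, and~\eqref{nec} yields $\lambda\gtrsim\tau k/T$. This proves part~1.

For part~2, write $\Lambda_0=\Lambda(\phi_0,w_y)$. The mean squared residual of $\phi_0$ regressed on $z_S$ is
\[
\varsigma=\ip{\phi_0}{\phi_0}-\Delta(\phi_0)^\top\Sigma^{-1}\Delta(\phi_0).
\]
Since $\sigma(\phi_0)^2\asymp\tau$ and $\tau k/T$ is small, Lemma~\ref{lem:conc} gives $\varsigma\asymp\tau$ w.h.p. Adding $\phi_0$ to the regression of $Y$ on $z_S$ lowers the mean squared residual by $\Lambda_0^2/\varsigma$. The coefficients on $S$ become
\[
\theta_S^*+R^{-1}\Sigma^{-1}\big(\Delta(w_y)-(\Lambda_0/\varsigma)\Delta(\phi_0)\big).
\]
By Lemma~\ref{lem:conc}(b), this vector has $\ell_2$ norm $\lesssim\sqrt k\,(\Pm+|\Lambda_0|/\sqrt T)$. So some entry $i$ has magnitude $\lesssim\Pm+|\Lambda_0|/\sqrt T$. Deleting regressor $i$ raises the mean squared residual by at most the square of that entry divided by $[(R\Sigma R)^{-1}]_{ii}$. This divisor is $\gtrsim1$ by Lemma~\ref{lem:sys}(a). The exchange therefore gains at least a constant times $\Lambda_0^2/\tau$, and loses at most a constant times $\Pm^2+\Lambda_0^2/T$. Since $T/\tau$ is large and $\Lambda_0^2/\tau\gtrsim\tau k^2/T^2\ge\Pm^2/c^2$, the gain is larger for small $c$.\qed

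\vspace{2mm}
\noindent{\it Proof of Proposition~\ref{prop:iso}:} We treat Systems 3 and 4 together, with $T$ at least a large constant times $\tau k\log k$. Let $\hat q=q-\tilde z^\top\Sigma^{-1}\Delta(q)$. This vector is independent of the decoys, and $\Lambda(d_i,q)=\ip{d_i}{\hat q}$. By Lemma~\ref{lem:sys}(b), \eqref{gauss} and Chebyshev's inequality, $q^\top\Gamma q\gtrsim\tau kT$ w.h.p. By Lemma~\ref{lem:conc}, w.h.p.,
\[
(\hat q-q)^\top\Gamma(\hat q-q)\le2\tau T\,\Delta(q)^\top\Sigma^{-1}\Delta(q)\lesssim\tau^2k^2 .
\]
This is a small fraction of $\tau kT$, so $\hat q^\top\Gamma\hat q\gtrsim\tau kT$. By~\eqref{max}, w.h.p.,
\begin{equation}\label{decoy}
\max_i|\Lambda(d_i,q)|\gtrsim\sigma(d_1)\sqrt{\tau k\log n/T}.
\end{equation}

Let $\mathcal E$ be the event that $|\Lambda(z_i,q)|>1$ for some state $z_i$ outside $S$ other than $y$. On $\mathcal E$, choose the first such $i$. The event and the index are determined by the states other than $y$, and these are independent of $w_y$. Given those states, $\Lambda(z_i,w_y)$ is linear in $w_y$, and hence symmetric. With conditional probability at least $1/2$, we thus have $\Lambda(z_i,w_y)\Lambda(z_i,q)\ge0$, in which case~\eqref{nec} fails for every $\lambda>0$. Lemma~\ref{lem:sign} gives
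\begin{equation}\label{sym}
\mathbb P(\text{the Lasso fails})\ge\tfrac12\mathbb P(\mathcal E)-0.01 .
\end{equation}
In System 4, $\sigma(d_1)=1$. If $T\le c\tau k\log n$ with $c$ small, then~\eqref{decoy} gives $\mathbb P(\mathcal E)\ge0.99$, and the claim follows.\qed

\vspace{2mm}
\noindent{\it Proof of Theorem~\ref{thm:low}:} The upper bound is Theorem~\ref{thm:up} with $\delta=1/4$, because the interval~\eqref{lam} is nonempty once $T$ exceeds a constant times $\cT_1+\cT_2$. For the lower bound, it suffices to show that $T^*\gtrsim\cT_i$ for each $i$.

\emph{The term $\cT_1$.} Use System 1 with $T\ge\tau\log n$, and put $b=\sqrt{\tau\log n/T}\le1$. By~\eqref{gauss}, $w_y^\top\Gamma w_y\ge T/2$ w.h.p. Then~\eqref{max} and Lemma~\ref{lem:conc}(a) give, w.h.p.,
\[
\max_i|\ip{d_i}{w_y}|\gtrsim b,\quad\max_i|\ip{d_i}{x_1}|\lesssim b,\quad\ip{x_1}{x_1}\asymp1,\quad|\ip{x_1}Y|\lesssim\Pm+T^{-1/2}.
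\]
Suppose that a minimizer $\hat\theta$ has the correct support. Its one nonzero entry $\hat\theta_1$ is obtained by soft thresholding, so both $\lambda$ and $|\hat\theta_1|$ are $\lesssim\Pm+T^{-1/2}$. Optimality requires
\[
|\ip{d_i}{w_y}+(\Pm-\hat\theta_1)\ip{d_i}{x_1}|\le\lambda\qquad\text{for all }i,
\]
and hence $b\lesssim\Pm+T^{-1/2}$. For large $k_0$, the term $T^{-1/2}=b/\sqrt{\tau\log n}$ can be absorbed, which leaves $T\gtrsim\cT_1$. The Lasso therefore fails w.h.p.\ at $T=\lfloor c_3\cT_1\rfloor$ for a small constant $c_3$. This length is at least $\tau\log n$, because $\Pm^{-2}\ge k_0$.

\emph{The term $\cT_2$.} Let $c,c'$ be the constants of Proposition~\ref{prop:fb}. We may assume that $\cT_2\ge(8c'/c)\cT_1$, since otherwise the previous case suffices. Then $k\Pm\ge1$, and $T=\lfloor c\cT_2/4\rfloor$ lies in the range of that proposition. At this length $c\tau k/T\ge4\Pm$, so with probability at least $0.99$ no $\lambda$ succeeds.

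\emph{The terms $\cT_3$ and $\cT_4$.} Since $\cT_3\le\tau\cT_1$ and $\cT_4\le\sqrt\tau\,\cT_2$, we may assume that $\tau\ge\tau_0$ for any fixed $\tau_0$. Use System 3 with $T=\lfloor c_4\max\{\cT_3,\cT_4\}\rfloor$. We choose $c_4$ small, and then $\tau_0$ large enough that $T/(\tau k\log k)$ is as large as needed. By~\eqref{sym}, it suffices to prove that $\mathbb P(\mathcal E)\ge0.99$.

If $\cT_3\ge\cT_4$, this follows from~\eqref{decoy}. Here $\sigma(d_1)^2=V\asymp\tau$, so the right side of~\eqref{decoy} is $\gtrsim c_4^{-1/2}$.

If $\cT_4>\cT_3$, then $k\ge\tau$. Hence $T\le c_4\tau k^2$, and $\chi$ is small. Lemmas~\ref{lem:sys} and~\ref{lem:bias} give $|\Lambda(\phi_0,q)|\gtrsim(\tau k)^{3/2}/T\ge1/c_4$ w.h.p., so $|\Lambda(\phi_0,q)|>2$ for small $c_4$. Since $\phi_0=e_-^\top x_0$ and $\|e_-\|_1<2$, one of the two hub coordinates has $|\Lambda(z_i,q)|>1$.\qed

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

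\subsection{Proof of Lemma~\ref{lem:conc}}

We use the Hanson--Wright inequality~\cite{RV} in the following form. If $\xi$ has independent centered entries with $\E\exp(\xi_i^2/\eta^2)\le2$ and $Q$ is a square matrix, then with probability at least $1-2e^{-\nu}$,
\[
|\xi^\top Q\xi-\E\xi^\top Q\xi|\le c\,\eta^2\big(\|Q\|_F\sqrt\nu+\op Q\,\nu\big),
\]
where $c$ is universal. By truncation and a passage to the limit, we may assume that $f$ and $g$ have finitely many nonzero coefficients. Stack the noise into one vector $\xi$, and write $f=F\xi$ and $g=G\xi$. Then $F=\sum_hZ_h\otimes f_h^\top$, where the shift matrices $Z_h$ have orthonormal rows. So $\op F\le\mu(f)$. Similarly $\op G\le\mu(g)$, and $\|G\|_F^2=T\sigma(g)^2$. Taking $Q=F^\top G/T$ proves (a).

For (b) and (c), take a $1/4$-net of the unit sphere of $\mathbb R^S$ with at most $9^k$ points. For each $b$ in the net, apply (a) with $g=b^\top\tilde z$ and with $\nu+k\log9$ in place of $\nu$. For (c), take $f=g$ as well. Since $\sigma(g)=1$, $\mu(g)\le\sqrt\kappa$ and $T\ge\kappa(k+\nu)$, the second term in (a) is at most a constant times the first. The norms in (b) and (c) are at most twice the corresponding maxima over the net.\qed

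\subsection{Proof of Lemma~\ref{lem:kkt}}

Let $\alpha=R(\bar\theta_S-\theta^*_S)$, $\bar s=R^{-1}s$ and $g=w_j+\lambda q$. Since $w_j(t)$ is uncorrelated with $z(t)$, the equation for $\bar\theta$ reads $\Delta(w_j)-\Sigma\alpha=\lambda\bar s$. Since $q=\bar s^\top\tilde z$, we have $\Delta(q)=(\Sigma-I)\bar s$. Therefore
\[
\alpha=-\lambda\bar s+\Sigma^{-1}\Delta(g),\qquad Y-z^\top\bar\theta=g-\tilde z^\top\Sigma^{-1}\Delta(g).
\]
For $i\in S$, let $b$ be column $i$ of $R^{-1}$. Then $r_i=b^\top\tilde z$ and $\Delta(r_i)=(\Sigma-I)b$, so $\Lambda(r_i,g)=b^\top\Sigma^{-1}\Delta(g)$. The first identity follows from $\bar\theta_i-\theta^*_i=b^\top\alpha$.

For $i\notin S$, the variable $r_i(t)$ is uncorrelated with $\tilde z(t)$ and $g(t)$. Hence $\ip{r_i}{Y-z^\top\bar\theta}=\Lambda(r_i,g)$. The second identity follows from $z_i=\beta_i^\top z_S+r_i$.\qed

\subsection{Proof of Lemma~\ref{lem:sys}}

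In all four systems, $u(t)=v(t)$ has identity covariance and is independent of $x(t)$. Each equation has at most $\max\{2N,7\}\le k$ nonzero coefficients, and at most $n$ inputs are used. Since $\rho^\tau\ge1/4$, keeping only the terms with $h\le2\tau$ shows that, for $T\ge4\tau$,
\begin{equation}\label{sums}
\sum_{h=2}^{T-1}(T-h)a^{2h}\gtrsim\tau T,\qquad\sum_{h=2}^{T-1}(T-h)ha^{2h}\gtrsim\tau^2T .
\end{equation}

\emph{System 1.} Here $\op A\le\rho$, and $M^*$ is diagonal with entries at least one. Every nonzero entry of $A$ is at least $\Pm$.

\emph{System 2.} The nonzero entries of $A$ have magnitudes $a/2$, $a$, $1/4$ and $\Pm$, so A4 holds. On the contrasts and on $\bar\phi$, the matrix $A$ acts as $0$ or $a$. On $(\bar\omega,y,\phi_0)$, each power $A^t$ with $t\ge1$ has three nonzero entries. Each is at most $a^t$, because $\Pm\sqrt{2N}\le1/4\le a$. Thus $\op{A^t}\le2\rho^t$.

The processes $\bar\omega$ and $y$ are white, and $\phi_0(t)$ depends only on earlier values of $y$ and of its own disturbance. So $M^*\succeq I$ is diagonal, except for one block $e_+e_+^\top+\epsilon^{-2}e_-e_-^\top$ for each leaf. Every support is a union of blocks, which gives A1--A3. Also, $q=\sqrt{2N}\,\bar\omega$ and $\mu(\bar\omega)=1$. Finally, $\E\phi_0(t+h)w_y(t)$ equals $a^{h-2}/4$ for $h\ge2$ and vanishes otherwise. Part (a) follows from~\eqref{sums}.

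\emph{System 3.} On the modes $\omega_0,\dots,\omega_N,y$, the matrix $A$ has norm $1/10$. On $\phi_0,\dots,\phi_N$ and the decoys, its norm is at most
\[
a+\frac{\epsilon}{40V}\le\rho^2+\frac{1-\rho}{10}\le\rho .
\]
Thus $\op A\le\rho$, and the same decomposition gives $\op B\le2$. The blocks from the hub and from the input pair to a leaf have the form $N^{-1/2}(e_+e_+^\top/10+\vartheta e_-e_-^\top)$ with $|\vartheta|\le1/40$. Their entries are at least $(0.036-0.016)/\sqrt N$. The coefficients of $y$ are at least $0.06/\sqrt N$, and all other nonzero entries have magnitude at least $0.09$. Hence A4 holds.

The fast modes and $y$ are independent of the slow modes. At equal times, $\omega_0$, $(\omega_1,\dots,\omega_N)$ and $y$ depend on disjoint sets of noise variables. We have $\Var\omega_0=1$ and $\Var\phi_0=V$. The variables $a\phi_0+v_-$ and $\phi_0/V-av_-$ are uncorrelated, so stationarity gives $\E\phi_0\phi_\ell=a^2\E\phi_0\phi_\ell$, that is, $\E\phi_0\phi_\ell=0$ for $\ell\ge1$. Hence $M^*$ is block diagonal, with one block for the hub, one for all the leaves, and scalar blocks otherwise. With $P=\one\one^\top/N$, the stationarity equations give
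\[
M^*_{SS}=I+P\otimes\Theta,\qquad\Theta=\frac{e_+e_+^\top}{50}+\frac{V^{-1}+a^2}{1600}\,e_-e_-^\top\preceq\frac I{50}.
\]
Its inverse is $I-P\otimes\Theta(I+\Theta)^{-1}$, whose induced infinity norm is at most $1+\sqrt2/50\le1.03$. No support contains $y$, and all other blocks dominate the identity. The inverse of a $2\times2$ matrix that dominates the identity has induced infinity norm at most $\sqrt2$. This gives A2 and A3. Every support is a union of blocks, except that the equations of a leaf involve only that one leaf. For these equations, the norm in A1 is $N^{-1}\op{\Theta(I+\Theta/N)^{-1}}_\infty<0.1$.

Let $U=\Var\bar\phi\in[1,1.02]$. Since $(1,1)=\frac75e_++\frac15e_-$,
\[
q=\sqrt N\Big(\frac7{5\cdot1.02}\,\bar\omega+\frac1{5U}\,\bar\phi\Big).
\]
We have $\mu(\bar\omega)\le2$, and the recursion for $\bar\phi$ gives $\mu(\bar\phi)\lesssim\tau\epsilon\,(1+\mu(\phi_0)/V)\lesssim\sqrt\tau$. Thus $\mu(q)\lesssim\sqrt{\tau k}$. By induction on $h\ge0$,
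\[
\E\phi_0(t+h)\bar\phi(t)=0,\qquad\E\bar\phi(t+h)\bar\phi(t)=Ua^h,\qquad\E\bar\phi(t+h)\phi_0(t)=\frac\epsilon{40}\,ha^{h-1}.
\]
Together with~\eqref{sums}, these identities give (b) and (c).

\emph{System 4.} Here $\op A=\op B=a$. All coordinates are uncorrelated, and each state has variance one, so $M^*=I$. The nonzero entries have magnitude at least $\min\{0.09,\,0.15/\sqrt N\}$. We have $q=\sqrt N(7\bar\omega+\bar\phi)/5$, and (b) follows as above.

\emph{The bound on $\kappa$.} In Systems 2--4, the processes $\bar\omega$, $\bar\phi$ and the contrasts are independent. Up to a rotation, which changes neither $\kappa$ nor $\Lambda$, the vector $\tilde z$ consists of their unit-variance multiples. A unit combination of the normalized white contrasts has $\mu=1$. For the slow contrasts, it has $\mu=\epsilon/(1-a)\le2\sqrt\tau$. The normalized $\bar\omega$ and $\bar\phi$ also have $\mu\lesssim\sqrt\tau$. The triangle inequality over these four groups gives $\kappa\lesssim\tau$.\qed

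\subsection{Proof of Lemma~\ref{lem:sign}}

The main task is to exclude minimizers with the correct support and incorrect signs. All coefficients of $y$ are at least $\psi$, and $\psi\le k^{-1/2}$. Let $M=R\Sigma R$ be the sample covariance of $z_S$, and set
\[
b_1=M^{-1}\ip{z_S}{w_y},\qquad b_2=\big(M^{-1}-(M^*_{SS})^{-1}\big)\one .
\]
By Lemmas~\ref{lem:conc} and~\ref{lem:sys}, w.h.p., $\op{\Sigma-I}\le0.1$, $\|b_1\|_2\lesssim\sqrt{k/T}$ and $\|b_2\|_2\lesssim\sqrt k\sqrt{\tau k/T}$.

The joint law of $(z_S,w_y)$ is invariant under $z_S\mapsto(O\otimes I_2)z_S$ for every orthogonal $O$ with $O\one=\one$. View $b_1$ and $b_2$ as $N\times2$ matrices. Each column is then the sum of a multiple of $\one$ and a vector whose direction is uniform on the unit sphere of $\one^\perp$. A given coordinate of such a direction exceeds $t$ in magnitude with probability at most $2e^{-(N-1)t^2/2}$. So $\|b_i\|_\infty\lesssim\sqrt{\log k/k}\,\|b_i\|_2$ w.h.p. By the assumption on $T$,
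\[
\|b_1\|_\infty\le\psi/2,\qquad\|b_2\|_\infty\le0.1 .
\]

In System 2, $Y=\psi q+w_y$ has $\mu(Y)\le2$, and $\E\ip{z_i}Y=\psi$ for $i\in S$. Lemma~\ref{lem:conc}(a), with $f=Y$, $g=z_i$ and $\nu\asymp\log k$, gives $\|\ip{z_S}Y\|_\infty\le2\psi$ w.h.p. For $\lambda>2\psi$, zero is then the unique minimizer of the problem restricted to $S$. A minimizer with support $S$ therefore requires $\lambda\le2\psi$.

Now let $\hat\theta$ be a minimizer with support $S$, and suppose that its set $\mathcal F$ of negative entries is nonempty. The optimality conditions give
\[
\hat\theta_S=\theta^*_S+b_1-\lambda M^{-1}(\one-2\one_{\mathcal F}).
\]
Average over $\mathcal F$ and use $M^{-1}\succeq(M^*_{SS})^{-1}/1.1$ to obtain
\[
0>\frac\psi2-\lambda\big(\|(M^*_{SS})^{-1}\one\|_\infty+0.1\big)+\frac{2\lambda}{1.1}\cdot\frac{\one_{\mathcal F}^\top(M^*_{SS})^{-1}\one_{\mathcal F}}{|\mathcal F|}.
\]
In System 2, $(M^*_{SS})^{-1}\one=\one$, and the last ratio is at least $1/2$ because $(M^*_{SS})^{-1}\succeq I\otimes e_+e_+^\top$. The right side is then at least $\psi/2-0.2\lambda>0$. In Systems 3 and 4, Lemma~\ref{lem:sys}(b) shows that it is at least $\psi/2-1.13\lambda+1.78\lambda>0$. Both cases are contradictions. Thus $\hat\theta=\bar\theta$, and~\eqref{nec} follows from the optimality conditions and Lemma~\ref{lem:kkt} with $\beta_i=0$.\qed

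\subsection{Proof of Lemma~\ref{lem:bias}}

Write $f=\phi_0$, so that $\sigma(f)\lesssim\sqrt\tau$ and $\mu(f)\lesssim\tau$. Call a quantity \emph{negligible} if, w.h.p., its magnitude is $\lesssim\mu(g)\tau k\chi/T$. Note that $\chi\ge k^{-1/2}$.

We have $\E f(t)g(t)=0$, because $M^*_{S^cS}=0$ and $w_y(t)$ is independent of $x(t)$. Lemma~\ref{lem:conc}(a), with the roles of $f$ and $g$ exchanged, gives $|\ip fg|\lesssim\mu(g)\sqrt{\tau/T}$, which is negligible. By parts (b) and (c) of that lemma, $\Delta(f)^\top(\Sigma^{-1}-I)\Delta(g)$ is also negligible.

It remains to evaluate $\Delta(f)^\top\Delta(g)$. This is a sum over the normalized versions of $\bar\omega$, $\bar\phi$ and the contrasts. By Lemma~\ref{lem:conc}(a), the first two terms are $\lesssim\tau\mu(g)/T$, which is negligible.

Each normalized contrast $\zeta$ is independent of $(f,g)$, has covariance $H\in\{I,\Gamma\}$, and contributes $\ip\zeta f\ip\zeta g$. Given $(f,g)$, these contributions are independent. Each has mean $f^\top Hg/T^2$ and variance at most $2(f^\top Hf)(g^\top Hg)/T^4$. By~\eqref{gauss} and Markov's inequality, this variance is $\lesssim\tau^2\mu(g)^2/T^2$ w.h.p. By Chebyshev's inequality, the contributions sum to
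\[
\frac{N-1}T\ip fg+\frac{N-1}{T^2}f^\top\Gamma g
\]
up to an error $\lesssim\sqrt k\,\tau\mu(g)/T$, which is negligible. The first term is negligible because $N\le T$. By~\eqref{gauss}, the second differs from its expectation by $\lesssim\mu(g)(\tau k/T)\sqrt{\tau/T}$ w.h.p., which is negligible as well.\qed

\end{document}
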